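\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\thealgorithm}{}

\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\df}{\nabla\! f}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\minimize}{minimize}

\title{The Optimal Trade-off between Gradient Evaluations and Communication
in Distributed Optimization over Time-Varying Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

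\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how many rounds of communication a
deterministic distributed algorithm needs when it has a given budget of gradient
evaluations. If the local gradient maps contract toward the optimizer with
condition ratio $\kappa$, centralized gradient descent uses order $\kappa$
evaluations per agent for each digit of accuracy. We show that $n$ agents can
divide this number by any factor $b\ge1$ up to order $\min\{n,\sqrt\kappa\}$. On
large time-varying networks with spectral gap $\sigma$ near one, the price is
$\Theta\bigl(\sqrt\kappa\,b\ln(1+b)/(1-\sigma)\bigr)$ rounds per digit. The same
law, with $\kappa=1/\varepsilon^2$, gives the total number of rounds for
Lipschitz convex functions. In neither case can one algorithm be optimal in both
resources. The upper bound is attained by letting the agents take turns. The
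lower bound allows arbitrary messages and adaptive schedules.
\end{abstract}

\section{Introduction}

A group of $n$ agents wishes to solve
\begin{align}\label{eq:problem}
\minimize_{x\in\real^d}\ f(x)\quad\text{where}\quad
f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{align}
Only agent $i$ can evaluate the gradient of $f_i$, and the agents exchange
messages over a graph that may change in every round.

Algorithms for this setting include DIGing by \citet{DIGing}, SVL by
\citet{SVL}, and the methods of \citet{K21,K24}. \citet{VL} asked how many rounds
of communication should be spent on each gradient evaluation when gradients are
expensive. Under a contraction assumption that does not require convexity, they
showed that a fixed number of rounds per evaluation recovers the rate of
centralized gradient descent. This leaves two questions. Can further
communication buy further savings in gradients? If so, what is the exchange rate?
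To answer them, we count two resources separately.
\begin{itemize}
\item The \emph{gradient cost} $G$ is the total number of local gradient
evaluations divided by $n$.
\item The \emph{communication cost} $R$ is the number of rounds.
\end{itemize}
The algorithms above have all agents evaluate their gradients at the same time.
We also allow schedules such as the following, in which three groups take turns
and everyone communicates after each turn.
\begin{center}
\begin{tabular}{r|ccc|ccc|}
iteration & 1 & & & 2 & & \\
turn & 1 & 2 & 3 & 1 & 2 & 3\\ \hline
group 1 evaluates gradients & \checkmark & & & \checkmark & & \\
group 2 evaluates gradients & & \checkmark & & & \checkmark & \\
group 3 evaluates gradients & & & \checkmark & & & \checkmark
\end{tabular}
\end{center}

\textbf{Main contributions.} We characterize the pairs $(G,R)$ that deterministic
algorithms can achieve. Let $\chi$ be the condition number of the network, and
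write the iteration count of the centralized gradient method as $\kappa L$; see
Section~\ref{sec:setup} for definitions. For large $n$, our results are as
follows.
\begin{itemize}
\item[(1)] For every $G$ between order $\sqrt\kappa L$ and order $\kappa L$, an
explicit algorithm achieves
\begin{align}\label{eq:product}
G\cdot R=\bigO\Bigl(\chi\,\kappa^{3/2}L^2\,
\ln\bigl(1+\tfrac{\kappa L}{G}\bigr)\Bigr).
\end{align}
It transmits one vector per agent in each round.
\item[(2)] No deterministic algorithm does better at any point of this curve.
Every factor in~\eqref{eq:product} is necessary, including the logarithm.
\end{itemize}
For example, the algorithm of \citet{VL} has $G=\bigO(\kappa L)$ and
$R=\bigO(\chi\kappa L)$. With that amount of communication, the optimal gradient
cost is only of order $\sqrt\kappa\,\ln(\kappa)\,L$.

The results hold for each of two function classes:
\begin{itemize}
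\item functions with the contraction property of \citet{VL}, and
\item Lipschitz convex functions, as in \citet{Scaman} and \citet{K24}.
\end{itemize}

The closest earlier results bound the two resources one at a time. For smooth and
strongly convex functions this is enough: the algorithm of \citet{K21} meets both
their communication lower bound and the gradient lower bound of \citet{WS}. For
Lipschitz convex functions, \citet{K24} achieve $R=\bigO(\chi/\varepsilon)$ and
$G=\bigO(1/\varepsilon^2)$, following work on fixed networks by \citet{AS},
\citet{Scaman}, and \citet{LLZ}. This is optimal in running time, where parallel
evaluations are counted once, and it is one end of our curve. \citet{WS} count
all evaluations and prove $G=\Omega(1/\varepsilon)$, but do not limit
communication. \citet{Tsianos} and \citet{Berahas} balance the two costs for
particular algorithms. We are not aware of an earlier lower bound that couples
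$G$ and $R$ for either of our classes. Randomized methods with local steps, such
as those of \citet{ProxSkip} and \citet{TAMUNA}, lie outside our model.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:main} states
the algorithm and the theorems. Section~\ref{sec:app} uses them to minimize the
total cost, and Section~\ref{sec:conclusion} concludes. The proofs are in
Appendices~\ref{app:upper} and~\ref{app:lower}.

\textbf{Notation.} Subscript $i$ refers to an agent, and a bold letter such as
$\vv{x}=(x_1,\dots,x_n)$ stacks one vector per agent. The vector of ones is $\1$.
Norms are Euclidean for vectors and spectral for matrices. The symbols $\bigO$,
$\Omega$, and $\Theta$ hide only absolute constants.

\section{Problem setup}\label{sec:setup}

\subsection{Objective function}

Fix an accuracy $\varepsilon\in(0,\tfrac13]$, and let $\hat x_i$ be the output of
agent $i$. We work under either one of the next two assumptions.

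\begin{assumption}[Contractive case]\label{as:con}
Each $f_i$ is continuously differentiable, and $f$ has a minimizer $x^\star$. For
known $\alpha>0$ and $\rho\in(0,1)$,
\begin{align}\label{eq:contraction}
\|x-x^\star-\alpha\,(\df_i(x)-\df_i(x^\star))\|\le\rho\,\|x-x^\star\|
\quad\text{for all $x$ and $i$}.
\end{align}
The problem is scaled so that
$\|x^\star\|^2+\frac{\alpha^2}{1-\rho^2}\cdot\frac1n\sum_i\|\df_i(x^\star)\|^2\le1$.
\end{assumption}

In this case an evaluation returns a gradient, the goal is
$\frac1n\sum_i\|\hat x_i-x^\star\|^2\le\varepsilon^2$, and we set
\[
\kappa:=\tfrac{1+\rho}{1-\rho},\qquad L:=\ln(1/\varepsilon).
\]
Condition~\eqref{eq:contraction} is the assumption of \citet{VL}. It is
equivalent to the sector bound of \citet{SVL} with condition ratio $\kappa$.

\begin{assumption}[Convex case]\label{as:cvx}
Each $f_i$ is convex and $1$-Lipschitz, and $f$ has a minimizer $x^\star$ with
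$\|x^\star\|\le1$.
\end{assumption}

In this case an evaluation returns $f_i(x)$ and a subgradient $\df_i(x)$, whose
selection is part of the instance. The goal is
$\frac1n\sum_i f(\hat x_i)-f(x^\star)\le\varepsilon$, and we set
\[
\kappa:=1/\varepsilon^2,\qquad L:=1.
\]
In both cases the centralized (sub)gradient method has gradient cost
$\bigO(\kappa L)$.

\subsection{Communication network}

Each round has a \emph{gossip matrix} $W=\{w_{ij}\}\in\real^{n\times n}$. In that
round, agent $i$ learns row $i$ of $W$ and hears from every agent $j$ with
$w_{ij}\ne0$.

\begin{assumption}[Communication network]\label{as:net}
For a known $\sigma\in[0,1)$, every gossip matrix satisfies $W\1=\1$,
$\1^\tp W=\1^\tp$, and $\|W-\frac1n\1\1^\tp\|\le\sigma$.
\end{assumption}

Following \citet{VL}, we call $\sigma$ the spectral gap. We write
$\chi:=1/(1-\sigma)$.

\subsection{Algorithms and their costs}

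An algorithm runs for $R$ rounds. Before each round and after the last one, each
agent may evaluate its gradient at any finite number of points, which we call
\emph{queries}. Its queries, their number, its messages, and its output are
arbitrary deterministic functions of its index, the problem parameters, and
everything it has seen. Messages may have any size, and we make no linear span
assumption.

Let $R^\star(G)$ be the least $R$ such that, in every dimension $d$, some
algorithm meets the goal with $R$ rounds and at most $nG$ queries in total, for
all admissible functions and gossip matrices. If there is no such $R$, then
$R^\star(G)=\infty$.

\section{Main Results}\label{sec:main}

Our algorithm has one design parameter, the number $B$ of groups that take turns.
Its other parameters are
\begin{align*}
&\text{contractive case:} && \lambda=\sqrt{1-\rho^2}, && \eta=\lambda/8, &&
K=\lceil\tfrac8\lambda\ln\tfrac{2}{\varepsilon^2}\rceil,\\
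&\text{convex case:} && \lambda=\alpha=\varepsilon/8, && \eta=0, &&
K=\lceil1/\lambda\rceil.
\end{align*}
Let $\tau:=\lceil4/(\lambda B)\rceil$, and let $m$ be the least positive integer
with $\sigma^m\le1/(12B)$. We write $\W(\vv{v})$ for the result of applying
$v_i\gets\sum_jw_{ij}v_j$ in each of the next $m$ rounds.

\begin{algorithm}[H]
\caption{}
\begin{algorithmic}
\State\textbf{Initialization:} Partition the agents into groups $S_1,\dots,S_B$
of size at most $\lceil n/B\rceil$, and set $\vv{x}=\vv{z}=\vv{u}=\vv{r}=0$.
\For{iteration $k=0,\dots,K-1$}
  \State $\vv{x}\gets(1-\eta)\,\vv{x}+\eta\,\vv{z}$
  \For{turn $g=1,\dots,B$}
    \For{agent $i\in S_g$}
      \State $y_{i,0}=x_i$
      \For{$t=0,\dots,\tau-1$}
        \State $y_{i,t+1}=\frac1{1+\lambda}\bigl(y_{i,t}-\alpha\,\df_i(y_{i,t})
        +\lambda\,(z_i+u_i)\bigr)$ \hfill (gradient evaluation)
      \EndFor
      \State $a_i=\frac1\tau\sum_{t=1}^\tau y_{i,t}$,\quad
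      $x_i\gets x_i+\frac B4\,(y_{i,\tau}-y_{i,0})$
    \EndFor
    \State $\vv{x}\gets\W(\vv{x})$ \hfill (communication)
  \EndFor
  \State $\vv{z}\gets\W(\vv{r}+\vv{a})-\vv{r}$ \hfill (communication)
  \State $\vv{r}\gets\vv{r}+\vv{z}$,\quad $\vv{u}\gets\vv{u}+\vv{z}-\vv{a}$
\EndFor
\State\Return $\hat x_i=z_i$ (contractive case), or the mean of all queries of
agent $i$ (convex case)
\end{algorithmic}
\end{algorithm}

The slow variables $\vv{z}$ and $\vv{u}$ perform Douglas--Rachford splitting
\citep{LM}. Its proximal steps are replaced by gradient loops, as in the
communication sliding of \citet{LLZ}. Each loop is too short to solve its
subproblem, but the fast variable $\vv{x}$ hands its progress to the next group,
as in an incremental method \citep{NB}. The errors of the loops then telescope
across groups. The variable $\vv{r}$ feeds gossip errors back, a device taken
from \citet{K21}. Its average grows linearly in $k$ but does not affect the other
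variables.

Our main result gives the least possible communication for each gradient budget.

\begin{theorem}[Main result]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Consider the
problem class given by Assumption~\ref{as:net} and either
Assumption~\ref{as:con} or~\ref{as:cvx}, with $\kappa\ge C$ and $n\ge\chi\ge68$.
For a gradient budget $G>0$, define
\[
b:=\frac{\kappa L}{G}\qquad\text{and}\qquad
G_{\min}:=\Bigl(\sqrt\kappa+\frac\kappa n\Bigr)L.
\]
If $G<c\,G_{\min}$, then $R^\star(G)=\infty$. If $G\ge C\,G_{\min}$, then
\begin{align}\label{eq:main}
R^\star(G)=\Theta\Bigl(\chi\sqrt\kappa\,L\,
\bigl[1+b\,\ln\bigl(1+\min\{b,\,n/\chi\}\bigr)\bigr]\Bigr),
\end{align}
and the lower bound in~\eqref{eq:main} holds for every $G$. For exact averaging
($\sigma=0$ and $n\ge68$), the same statements hold with~\eqref{eq:main} replaced
by $R^\star(G)=\Theta(\sqrt\kappa\,L\,(1+b))$.
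\end{theorem}

The upper bound rests on the following guarantee.

\begin{theorem}[Cost of the algorithm]\label{thm:alg}
Suppose Assumption~\ref{as:net} and either Assumption~\ref{as:con}
or~\ref{as:cvx} hold. For every integer $1\le B\le\min\{n,\sqrt\kappa\}$, the
algorithm meets the goal with $\bigO(\kappa L/B)$ queries by each agent and
$\bigO(mB\sqrt\kappa\,L)$ rounds, where $m\le\lceil\chi\ln(12B)\rceil$.
\end{theorem}

The number $b$ is the factor saved over the centralized gradient method. By
Theorem~\ref{thm:main}, an algorithm with the optimal communication cost
$\bigO(\chi\sqrt\kappa L)$ has $b=\bigO(1)$, although $b$ can be as large as order
$\min\{n,\sqrt\kappa\}$. The two optima are therefore incompatible, even with
exact averaging. The algorithm attains~\eqref{eq:main} whenever $n\ge\chi b$. On
smaller networks it does so once gossip is replaced by flooding. Taking turns
does not increase the order of the computation time, since the longest chain of
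successive evaluations has length $B\tau K=\bigO(\kappa L)$.

The lower bound can be understood as follows. The optimizer has about $\kappa L$
hidden directions, which must be found in order and come in phases of length
about $\sqrt\kappa$. In each phase an adversary may block a constant fraction of
the agents from finding anything, and it may choose them \emph{after} seeing who
works hardest. An algorithm with a small gradient budget cannot have that many
agents make long runs of queries. Its progress thus comes from short runs by
different agents, and each handover costs communication.

\section{Application: Minimizing the Total Cost}\label{sec:app}

Suppose each agent pays one unit for a gradient evaluation and $w/\chi$ units for
a round, for example in energy. Assume the hypotheses of Theorem~\ref{thm:main}
and $n\ge\chi\sqrt\kappa$. The least total cost per agent over all deterministic
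algorithms is then of order
\[
L\min_{1\le B\le\sqrt\kappa}\Bigl(\frac\kappa B+w\sqrt\kappa\,B\ln(1+B)\Bigr)
=\Theta\Bigl(L\Bigl[\sqrt\kappa+\kappa^{3/4}\sqrt{w\ln(2+\sqrt\kappa/w)}
+w\sqrt\kappa\Bigr]\Bigr).
\]
It is attained by balancing the two terms on the left, as far as the range of $B$
allows. For $w=1$ the optimal cost is $\Theta(\kappa^{3/4}\sqrt{\ln\kappa}\,L)$,
whereas the guarantees of \citet{VL} and \citet{K24} give $\bigO(\kappa L)$ in
their respective cases. For convex functions this is
$\Theta(\varepsilon^{-3/2}\sqrt{\ln(1/\varepsilon)})$ in place of
$\bigO(\varepsilon^{-2})$.

\section{Conclusion}\label{sec:conclusion}

For contractive and for Lipschitz convex objectives, gradient evaluations and
communication rounds obey the product law~\eqref{eq:product}, and letting agents
take turns is an optimal way to exchange one for the other. The lower bound
concerns deterministic algorithms in high dimension, and in the contractive case
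it does not allow function values. We do not determine the trade-off for
randomized algorithms or in a fixed dimension.

\begin{thebibliography}{99}\small

\bibitem[Arjevani and Shamir(2015)]{AS}
Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex
learning and optimization. \emph{NeurIPS}, 2015.

\bibitem[Berahas et~al.(2019)]{Berahas}
A.~S. Berahas, R.~Bollapragada, N.~S. Keskar, and E.~Wei. Balancing communication
and computation in distributed optimization. \emph{IEEE Trans. Automatic
Control}, 2019.

\bibitem[Condat et~al.(2023)]{TAMUNA}
L.~Condat, I.~Agarsk\'y, G.~Malinovsky, and P.~Richt\'arik. TAMUNA: Doubly
accelerated distributed optimization with local training, compression, and
partial participation. Preprint, 2023.

\bibitem[Guille-Escuret et~al.(2022)]{GE}
C.~Guille-Escuret, B.~Goujaud, A.~Ibrahim, and I.~Mitliagkas. Gradient descent is
optimal under lower restricted secant inequality and upper error bound.
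\emph{NeurIPS}, 2022.

\bibitem[Kovalev et~al.(2021)]{K21}
D.~Kovalev, E.~Gasanov, P.~Richt\'arik, and A.~Gasnikov. Lower bounds and optimal
algorithms for smooth and strongly convex decentralized optimization over
time-varying networks. arXiv:2106.04469, 2021.

\bibitem[Kovalev et~al.(2024)]{K24}
D.~Kovalev, E.~Borodich, A.~Gasnikov, and D.~Feoktistov. Lower bounds and optimal
algorithms for non-smooth convex decentralized optimization over time-varying
networks. arXiv:2405.18031, 2024.

\bibitem[Lan et~al.(2020)]{LLZ}
G.~Lan, S.~Lee, and Y.~Zhou. Communication-efficient algorithms for decentralized
and stochastic optimization. \emph{Mathematical Programming}, 2020.

\bibitem[Lions and Mercier(1979)]{LM}
P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear
operators. \emph{SIAM J. Numerical Analysis}, 1979.

\bibitem[Mishchenko et~al.(2022)]{ProxSkip}
K.~Mishchenko, G.~Malinovsky, S.~Stich, and P.~Richt\'arik. ProxSkip: Yes! Local
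gradient steps provably lead to communication acceleration! Finally!
\emph{ICML}, 2022.

\bibitem[Nedi\'c and Bertsekas(2001)]{NB}
A.~Nedi\'c and D.~P. Bertsekas. Incremental subgradient methods for
nondifferentiable optimization. \emph{SIAM J. Optimization}, 2001.

\bibitem[Nedi\'c et~al.(2017)]{DIGing}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Achieving geometric convergence for
distributed optimization over time-varying graphs. \emph{SIAM J. Optimization},
2017.

\bibitem[Nemirovski and Yudin(1983)]{NY}
A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency
in Optimization}. Wiley, 1983.

\bibitem[Scaman et~al.(2018)]{Scaman}
K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms
for non-smooth distributed optimization in networks. \emph{NeurIPS}, 2018.

\bibitem[Sundararajan et~al.(2020)]{SVL}
A.~Sundararajan, B.~Van Scoy, and L.~Lessard. Analysis and design of first-order
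distributed optimization algorithms over time-varying graphs. \emph{IEEE Trans.
Control of Network Systems}, 2020.

\bibitem[Tanner(1984)]{Tanner}
R.~M. Tanner. Explicit concentrators from generalized $N$-gons. \emph{SIAM J.
Algebraic and Discrete Methods}, 1984.

\bibitem[Tsianos et~al.(2012)]{Tsianos}
K.~I. Tsianos, S.~Lawlor, and M.~G. Rabbat. Communication/computation tradeoffs
in consensus-based distributed optimization. \emph{NeurIPS}, 2012.

\bibitem[Van Scoy and Lessard(2019)]{VL}
B.~Van Scoy and L.~Lessard. A distributed optimization algorithm over
time-varying graphs with efficient gradient evaluations. arXiv:1905.11982, 2019.

\bibitem[Woodworth and Srebro(2016)]{WS}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite
objectives. \emph{NeurIPS}, 2016.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:alg}}\label{app:upper}

\textbf{Average and disagreement.} For stacked vectors we use the inner product
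$\ip{\vv{x}}{\vv{y}}:=\frac1n\sum_ix_i^\tp y_i$ and its norm. The map $\avg$
replaces every block by the mean of the blocks, and $\dis:=I-\avg$. These are
complementary orthogonal projections. Let $\vv{x}^\star:=(x^\star,\dots,x^\star)$.
By the choice of $m$,
\begin{align}\label{eq:gossip}
\avg(\W(\vv{v}))=\avg(\vv{v}),\qquad
\|\dis(\W(\vv{v}))\|\le\tfrac1{12B}\|\dis(\vv{v})\|.
\end{align}
In both cases $\lambda=\Theta(1/\sqrt\kappa)$ and $\lambda\le2/\sqrt\kappa$, so
$\eta B\le\frac14$. Also $\eta\le\frac18$.

\textbf{A common hypothesis.} Set $\rho:=1$ in the convex case. Suppose that a
vector $\vv{h}$ with $\avg(\vv{h})=0$ and functions $\psi_i$ satisfy
\begin{align}\label{eq:hyp}
\|y-\alpha\df_i(y)-x^\star+h_i\|^2\le\rho^2\|y-x^\star\|^2-\psi_i(y)
\quad\text{for all $y$ and $i$}.
\end{align}
We choose $\vv{h}$ and $\psi_i$ at the end. The iterates do not depend on them.

\textbf{Error coordinates.} Superscript $k$ marks the values of
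$\vv{x},\vv{z},\vv{u},\vv{r}$ at the start of iteration $k$, with
$\vv{r}^{-1}:=0$. Other quantities without a superscript belong to iteration $k$.
The updates give $\vv{z}^k=\vv{r}^k-\vv{r}^{k-1}$,
$\avg(\vv{z}^{k+1})=\avg(\vv{a})$, and $\avg(\vv{u}^k)=0$. Define
\[
\bar{\vv{a}}:=\vv{a}-\vv{x}^\star,\qquad
\vv{s}:=\vv{z}^k+\vv{u}^k-\vv{x}^\star-\vv{h}/\lambda,\qquad
\bxi:=\dis(2\vv{r}^k-\vv{r}^{k-1}),\qquad
\vv{p}^k:=\vv{s}-\bxi.
\]
Then $\avg(\vv{p}^k)=\avg(\vv{z}^k)-\vv{x}^\star$ and
$\dis(\vv{p}^k)=\vv{u}^k-\dis(\vv{r}^k)-\vv{h}/\lambda$. Hence
\begin{align}\label{eq:p}
\vv{p}^{k+1}=\avg(\bar{\vv{a}})+\dis(\vv{p}^k-\bar{\vv{a}}).
\end{align}

\textbf{Local steps.} Fix $i$ and let $e_t:=y_{i,t}-x^\star$. By the local
update, the vector on the left of~\eqref{eq:hyp} at $y=y_{i,t}$ equals
$e_{t+1}+\lambda(e_{t+1}-s_i)$. Expanding its square and summing over $t$ gives
\[
\rho^2\bigl(\|e_\tau\|^2-\|e_0\|^2\bigr)
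+\sum_{t=1}^\tau\Bigl[(1-\rho^2)\|e_t\|^2+2\lambda\,e_t^\tp(e_t-s_i)
+\lambda^2\|e_t-s_i\|^2\Bigr]\le-\sum_{t=0}^{\tau-1}\psi_i(y_{i,t}).
\]
The bracket is convex in $e_t$, so the inequality remains true when each $e_t$ in
it is replaced by the mean $\bar a_i$. Moreover,
\[
(1-\rho^2)\|\bar a_i\|^2+\lambda^2\|\bar a_i-s_i\|^2\ge4\lambda\eta\,\|s_i\|^2.
\]
This is trivial if $\eta=0$, and otherwise follows from
$1-\rho^2=\lambda^2=8\lambda\eta$. Now divide by $\lambda\tau$ and average over
$i$. Using $4\eta\|\vv{s}\|^2\ge2\eta\|\vv{p}^k\|^2-\frac12\|\bxi\|^2$, we obtain
\begin{align}\label{eq:local}
\omega D+2\ip{\bar{\vv{a}}}{\bar{\vv{a}}-\vv{s}}
\le-2\eta\|\vv{p}^k\|^2+\tfrac12\|\bxi\|^2-\Psi^k/\lambda,
\end{align}
where
\[
\omega:=\frac{\rho^2}{\lambda\tau}\le\frac B4,\qquad
D:=\frac1n\sum_i\bigl(\|y_{i,\tau}-x^\star\|^2-\|y_{i,0}-x^\star\|^2\bigr),\qquad
\Psi^k:=\frac1{n\tau}\sum_i\sum_{t=0}^{\tau-1}\psi_i(y_{i,t}).
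\]

\textbf{Slow variables.} From~\eqref{eq:p} and $\avg(\bxi)=0$,
\begin{align}
\|\vv{p}^{k+1}\|^2-\|\vv{p}^k\|^2
&=2\ip{\bar{\vv{a}}}{\bar{\vv{a}}-\vv{p}^k}
-\|\avg(\bar{\vv{a}}-\vv{p}^k)\|^2-\|\dis(\vv{a})\|^2\notag\\
&\le2\ip{\bar{\vv{a}}}{\bar{\vv{a}}-\vv{s}}+2\|\bxi\|^2
-\tfrac12\|\dis(\vv{a})\|^2.\label{eq:slow}
\end{align}

\textbf{Fast variable.} Define the convex function
$\Phi(\vv{x}):=\frac4B\|\avg(\vv{x})-\vv{x}^\star\|^2+5\|\dis(\vv{x})\|^2$.
Turn $g$ maps $\vv{x}$ to $\W(\vv{x}+\frac B4\bD)$, where
$\Delta_i=y_{i,\tau}-y_{i,0}$ for $i\in S_g$ and $\Delta_i=0$ otherwise. Put
\[
D_g:=\|\vv{x}+\bD-\vv{x}^\star\|^2-\|\vv{x}-\vv{x}^\star\|^2,
\qquad\text{so that}\qquad \textstyle\sum_gD_g=D.
\]
Since $|S_g|\le2n/B$, we have $\|\avg(\bD)\|^2\le\frac2B\|\bD\|^2$. The first term
of $\Phi$ therefore increases by at most
\[
2\ip{\avg(\vv{x})-\vv{x}^\star}{\bD}+\tfrac12\|\bD\|^2
=D_g-2\ip{\dis(\vv{x})}{\bD}-\tfrac12\|\bD\|^2
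\le D_g+4\|\dis(\vv{x})\|^2-\tfrac14\|\bD\|^2.
\]
By~\eqref{eq:gossip}, the new value of the second term is at most
$\|\dis(\vv{x})\|^2+\frac14\|\bD\|^2$. So turn $g$ increases $\Phi$ by at most
$D_g$, and $\Phi(\vv{x}^{k+1})\le(1-\eta)\Phi(\vv{x}^k)+\eta\Phi(\vv{z}^k)+D$. As
$\omega\le B/4$ and $\eta B\le\frac14$, it follows that
\begin{align}\label{eq:fast}
\omega\Phi(\vv{x}^{k+1})\le(1-\eta)\,\omega\Phi(\vv{x}^k)+\eta\|\vv{p}^k\|^2
+\tfrac12\|\dis(\vv{z}^k)\|^2+\omega D.
\end{align}

\textbf{Lyapunov function.} Let $q_k:=\|\dis(\vv{r}^k)\|^2$ and
\[
V^k:=\|\vv{p}^k\|^2+\omega\Phi(\vv{x}^k)+32\,q_k+10\,q_{k-1}.
\]
We have $\|\bxi\|^2\le6q_k+3q_{k-1}$ and $\|\dis(\vv{z}^k)\|^2\le2q_k+2q_{k-1}$.
Also $32q_{k+1}\le\frac12q_k+\frac12\|\dis(\vv{a})\|^2$ by~\eqref{eq:gossip}.
Adding \eqref{eq:local}, \eqref{eq:slow}, and~\eqref{eq:fast} now gives
\begin{align}
V^{k+1}&\le(1-\eta)\bigl(\|\vv{p}^k\|^2+\omega\Phi(\vv{x}^k)\bigr)
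+26.5\,q_k+8.5\,q_{k-1}-\Psi^k/\lambda\notag\\
&\le(1-\eta)V^k-\Psi^k/\lambda,\label{eq:lyap}
\end{align}
because $\eta\le\frac18$. The initial value satisfies
$V^0\le2\|x^\star\|^2+\|\vv{h}\|^2/\lambda^2$.

\textbf{Bound in the contractive case.} Take $h_i=\alpha\df_i(x^\star)$ and
$\psi_i=0$. Then~\eqref{eq:hyp} is~\eqref{eq:contraction} and $V^0\le2$, so
$\|\vv{z}^K-\vv{x}^\star\|^2\le V^K\le2e^{-\lambda K/8}\le\varepsilon^2$.

\textbf{Bound in the convex case.} For any $\vv{h}$, the subgradient inequality
gives~\eqref{eq:hyp} with the convex functions
\[
\psi_i(y)=2\alpha\bigl(f_i(y)-f_i(x^\star)\bigr)-2h_i^\tp(y-x^\star)
-(\alpha+\|h_i\|)^2.
\]
If $\avg(\vv{h})=0$ and $\|\vv{h}\|\le2\alpha$, then $V^0\le6$, and
\eqref{eq:lyap} yields $\frac1K\sum_k\Psi^k\le6\alpha^2$. By Jensen's inequality,
\[
\frac1n\sum_if_i(\hat x_i)-f(x^\star)-\ip{\vv{h}/\alpha}{\hat{\vv{x}}}
\le\tfrac{15}2\alpha\le\varepsilon.
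\]
Let $\bar x$ be the mean of the outputs and $g_i$ a subgradient of $f_i$ at
$\bar x$. Choose $\vv{h}=\alpha(\dis(\vv{g})-\vv{v})$, where $\vv{v}$ is the unit
vector along $\dis(\hat{\vv{x}})$, or zero if that vector vanishes. The left side
is then at least $f(\bar x)-f(x^\star)+\|\dis(\hat{\vv{x}})\|$. Since $f$ is
$1$-Lipschitz, this is at least $\frac1n\sum_if(\hat x_i)-f(x^\star)$.

\textbf{Cost.} Each agent makes $\tau K$ queries, and there are $(B+1)mK$ rounds.
Here $\tau=\bigO(\sqrt\kappa/B)$ and $K=\bigO(\sqrt\kappa L)$. The bound on $m$
follows from $\sigma\le e^{-1/\chi}$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:lower}

\textbf{Upper bound.} By Theorem~\ref{thm:alg}, the budget $G$ is respected for
$B=\lceil C_1b\rceil$, where $C_1$ is an absolute constant. If
$G\ge C\,G_{\min}$ and $C$ is large, then $B\le\min\{n,\sqrt\kappa\}$. This proves
the upper bound for $\sigma=0$, where $m=1$, and for $b\le n/\chi$. For the
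remaining case it suffices to replace $\W$ by an exact average computed in
$\bigO(\chi\ln(1+n/\chi))$ rounds, since the proof above used
only~\eqref{eq:gossip}.

Let every agent forward all the vectors it knows, tagged by their origin. We use
the argument of \citet{Tanner}. Suppose a given vector is known to $a$ agents
before a round and to $a'$ agents after it. Applying $W$ to the indicator of the
first set gives a vector supported on the second, with sum $a$ and squared norm
at most $a^2/n+\sigma^2a(1-a/n)$. The Cauchy--Schwarz inequality gives
\[
n/a'-1\le\sigma^2\,(n/a-1).
\]
In particular, $a$ increases in each round until $a=n$. So $a\ge\chi$ after
$\lceil\chi\rceil$ rounds. After $\lceil\chi\ln(n/\chi)\rceil$ more rounds,
$n/a-1\le\chi/n$ and hence $n-a\le\chi$. After $\lceil\chi\rceil$ more, $a=n$.

The rest of the appendix proves the lower bounds. We reduce them to a
combinatorial game and then give three strategies for the adversary. Choosing the
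uninformative agents after seeing the queries is an idea of \citet{WS}. Here we
also let an agent be informative at first and blocked later in the same phase,
and we let the network react to the workload.

\textbf{The game.} Let $N:=\lfloor nG\rfloor$. With $\lambda=\sqrt{1-\rho^2}$,
define
\begin{align*}
&\text{contractive case:} && M=\lceil1/\lambda\rceil, &&
P=\lfloor L/(96\lambda)\rfloor,\\
&\text{convex case:} && M=\lfloor1/(16\varepsilon)\rfloor, && P=M-1.
\end{align*}
For $\kappa\ge C$ we have $M=\Theta(\sqrt\kappa)$, $P=\Theta(\sqrt\kappa L)$, and
$P\ge4$, and in the contractive case $\lambda\le1/96$.

A \emph{position} is a pair $(p,j)$ with \emph{phase} $p\ge1$ and $0\le j\le M$.
Pairs are ordered lexicographically. The queries between two rounds are presented
to the adversary one at a time, agent by agent. A \emph{strategy} sees only who
has queried and when. It picks an admissible gossip matrix for each round. It
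assigns a position $(p,j)$ to each query and declares the query either
\emph{blocked} or, if $j<M$, \emph{advancing}. The answer then has position
$(p,j)$ or $(p,j+1)$, respectively. A strategy must obey three rules.
\begin{itemize}
\item[(R1)] The position of a query is at least that of every answer in its
causal past. These are the earlier answers to the same agent and the answers that
could have reached it through messages.
\item[(R2)] An agent that has been blocked in phase $p$ never again advances in
phase $p$.
\item[(R3)] Before any query of a phase later than $p$ is answered, the strategy
names a set $A_p$ of at most $3n/4$ agents that contains every agent ever blocked
in phase $p$. Any sets still unnamed are named, under the same conditions, at the
end.
\end{itemize}
A \emph{schedule} lists the number of queries of each agent in each of the $R+1$
intervals around the rounds, with total at most $N$. A strategy \emph{wins} if it
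uses only phases $p\le P$ on every schedule.

\begin{lemma}\label{lem:game}
If some strategy wins, then $R^\star(G)>R$.
\end{lemma}

\begin{proof}
Fix an algorithm with $R$ rounds. We may assume that no agent repeats a query,
and we extend the algorithm arbitrarily to histories on which it is undefined.
Set $s_{ip}:=-1$ for $i\in A_p$ and $s_{ip}:=|A_p|/(n-|A_p|)$ otherwise. Then
\[
s_{ip}\in[-1,3]\qquad\text{and}\qquad\textstyle\sum_is_{ip}=0.
\]
We use orthonormal \emph{directions} $c_{p,j}$ for $1\le p\le P$ and
$0\le j\le M+1$, followed by a last direction $c_{P+1,0}$. Below we give rules
for the answers. Under these rules, an answer with position $(p,j)$ depends only
on the query point, the decisions of the strategy so far, and the directions up to
$c_{p,j}$.

\emph{Choice of directions.} For each schedule, replay the algorithm against the
decisions that the strategy takes on that schedule. If an agent deviates from the
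schedule, or hears directly or indirectly from one that has, replace its
remaining scheduled queries and its output by zero. By (R1) and induction, a
query with position $(p,j)$ in a replay is determined by the schedule and the
directions up to $c_{p,j}$. The outputs do not depend on $c_{P+1,0}$.

The number of schedules is finite and independent of $d$. For large $d$ we can
therefore choose the directions in order, each orthogonal to its predecessors and
to all queries of earlier position in all replays. We take $c_{P+1,0}$ orthogonal
to all outputs as well.

Now run the algorithm against the strategy, stopping if it attempts query number
$N+1$. This run agrees with the replay of its own schedule. Hence
\begin{align}\label{eq:orth}
\text{a query with position $(p,j)$ is orthogonal to all directions after
$c_{p,j}$,}
\end{align}
and any outputs are orthogonal to $c_{P+1,0}$. It remains to find admissible
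functions that reproduce the answers and for which such outputs miss the goal. On
that instance the algorithm either exceeds its budget or fails.

\emph{Contractive case.} Let $E_p:=\frac12(1-24M\lambda^2)^{p-1}$, and define
\begin{align*}
x^\star&:=\sum_{p=1}^P\lambda\sqrt{8E_p}\,\Bigl(\sqrt M\,c_{p,0}
+\sum_{j=1}^Mc_{p,j}+\sqrt M\,c_{p,M+1}\Bigr)+\sqrt{E_{P+1}}\;c_{P+1,0},\\
v_p&:=\lambda\sqrt{E_p/(8M)}\;(c_{p,M+1}-c_{p,0}),\qquad\qquad
\theta_i:=x^\star+\sum_{p=1}^Ps_{ip}v_p.
\end{align*}
The part of $x^\star$ in phases $p$ and later has squared norm $E_p$. Each $v_p$
is orthogonal to $x^\star$, and summing a geometric series gives
\begin{align}\label{eq:vsum}
\sum_{p'\ge p}s_{ip'}^2\|v_{p'}\|^2\le\frac{9E_p}{96M^2}<\lambda^2E_p.
\end{align}
Let $\Pi_{p,j}$ project onto the directions up to $c_{p,j}$. If agent $i$ queries
$y$ and the answer has position $(p,j)$, we report the gradient $(y-T)/\alpha$,
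where
\[
T:=\Pi_{p,j}\,x^\star+\sum_{p'<p}s_{ip'}v_{p'}.
\]
The vector $x^\star-\Pi_{p,j}x^\star$ has inner product $\lambda^2E_p$ with $v_p$
and is orthogonal to $v_{p'}$ for $p'>p$. So by~\eqref{eq:vsum},
\[
\|T-\theta_i\|^2<\|x^\star-\Pi_{p,j}x^\star\|^2+(2s_{ip}+1)\lambda^2E_p.
\]
Let $t$ be the squared norm of the part of $x^\star$ after the position of the
query. Then $0<t\le E_p$, and $t\le\|y-x^\star\|^2$ by~\eqref{eq:orth}. For a
blocked query, the first term on the right is $t$ and $s_{ip}=-1$. For an
advancing query, it is $t-8\lambda^2E_p$ and $s_{ip}\le3$. In both cases
\begin{align}\label{eq:strict}
\|T-\theta_i\|^2<t-\lambda^2E_p\le\rho^2t\le\rho^2\|y-x^\star\|^2.
\end{align}

We interpolate with small bumps, in the spirit of \citet{GE}. Summing over the
pairs $(y,T)$ of agent $i$, let
\[
g_i(x):=\theta_i^\tp x+\sum_{(y,T)}(T-\theta_i)^\tp(x-y)\,
\max\bigl\{0,\,1-\|x-y\|^2/\delta^2\bigr\}^2,\qquad
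f_i(x):=\frac{\frac12\|x\|^2-g_i(x)}{\alpha}.
\]
Where $u:=\|x-y\|^2/\delta^2\le1$, the gradient of a summand is $T-\theta_i$
multiplied by a symmetric matrix with eigenvalues $(1-u)^2$ and $(1-u)(1-5u)$.
Both lie in $[-1,1]$. For small $\delta$ the supports are disjoint and exclude
$x^\star$, so $\nabla g_i(y)=T$ and $\nabla g_i(x^\star)=\theta_i$. As
\eqref{eq:strict} is strict, for small $\delta$ we also have
$\|\nabla g_i(x)-\theta_i\|\le\rho\|x-x^\star\|$ for all $x$. This
is~\eqref{eq:contraction}.

The mean of the $\theta_i$ is $x^\star$, so
$\alpha\df(x)^\tp(x-x^\star)\ge(1-\rho)\|x-x^\star\|^2$, and $x^\star$ minimizes
$f$. The scaling in Assumption~\ref{as:con} holds by~\eqref{eq:vsum}, since
$\alpha\df_i(x^\star)=x^\star-\theta_i$ and $E_1=\frac12$. Finally,
$24M\lambda^2\le48\lambda\le\frac12$, so every output satisfies
\[
\|\hat x_i-x^\star\|^2\ge E_{P+1}\ge\tfrac12e^{-96\lambda P}
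\ge\varepsilon/2>\varepsilon^2.
\]

\emph{Convex case.} We use maxima of affine functions, as in \citet{NY}. Fix
offsets $\delta_{p,j}\in(0,\varepsilon/3)$ that increase strictly with $(p,j)$.
Let $j_{ip}$ be the largest $j$ such that an advancing query of agent $i$ has an
answer with position $(p,j)$, or zero if there is none. With
$h_{ip}:=M^{-1/2}\sum_{p'<p}s_{ip'}(c_{p',0}-c_{p',M+1})$, the \emph{pieces} of
agent $i$ are
\begin{align*}
\phi_{p,0}(x)&:=\bigl(h_{ip}-M^{-1/2}c_{p,0}\bigr)^\tp x-\delta_{p,0}
&&\text{for } p\le P+1,\\
\phi_{p,j}(x)&:=\bigl(h_{ip}+3M^{-1/2}c_{p,0}-2c_{p,j}\bigr)^\tp x-\delta_{p,j}
&&\text{for } p\le P,\ 1\le j\le j_{ip}.
\end{align*}
Let $5f_i$ be the maximum of the constant $-1/(3M)$ and these pieces. Each slope
has squared norm at most $22$, so $f_i$ is convex and $1$-Lipschitz.

For an answer with position $(p,j)$, we omit the pieces with index after $(p,j)$
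and report one fifth of the value and slope of the first maximal remaining term.
These terms are known at that time. Indeed, $s_{ip'}$ and $j_{ip'}$ are final for
$p'<p$ by (R3) and (R1). If the query advances, then $j_{ip}\ge j$. If it is
blocked, then $j_{ip}$ is final and at most $j$ by (R2) and (R1).

We check that no omitted piece is maximal at the query $y$. By~\eqref{eq:orth},
the linear part at $y$ of any piece of a later phase is
\[
h_{ip}^\tp y+s_{ip}M^{-1/2}c_{p,0}^\tp y.
\]
If the query is blocked, then $s_{ip}=-1$, so this is the linear part of
$\phi_{p,0}(y)$, and no piece of phase $p$ is omitted. If the query advances,
then $c_{p,j}^\tp y=0$, so this number lies between the linear parts of
$\phi_{p,0}(y)$ and $\phi_{p,j}(y)$. The omitted pieces of phase $p$ then have the
same linear part at $y$ as $\phi_{p,j}$. Since omitted pieces have larger
offsets, all answers agree with $f_i$.

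Let $x^\star$ have coefficient $2/(3M)$ on each $c_{p,j}$ with $1\le j\le M$, and
$1/(3\sqrt M)$ on every other direction. Then
$\|x^\star\|^2\le\frac49+\frac29$. Every piece has linear part $-1/(3M)$ at
$x^\star$, so $x^\star$ minimizes $f$, with value
$-1/(15M)\le-\frac{16}{15}\varepsilon$. Averaging $\phi_{P+1,0}$ over the agents
shows that $f>-\varepsilon/15$ at every point orthogonal to $c_{P+1,0}$. The
outputs therefore miss the goal.
\end{proof}

From now on suppose that $R=R^\star(G)$ is finite, so that no strategy wins.

\textbf{First strategy: few gradients.} Use $W=\frac1n\1\1^\tp$ throughout. The
adversary can let all queries advance through consecutive positions, with $M$
queries per phase and $A_p=\emptyset$. Alternatively, it can block all queries at
positions $(p,0)$, with $\lfloor n/2\rfloor$ queries per phase and $A_p$ the set
of agents that made them. Positions never decrease, so the rules hold. Neither
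version wins, so
\begin{align}\label{eq:first}
nG>P\max\{M,\lfloor n/2\rfloor\}.
\end{align}
Thus $G\ge c\,G_{\min}$, which proves the first claim of the theorem.

\textbf{The network.} The other two strategies use a two-level version of the
rotating star of \citet{K21}. Let $J:=\lfloor\chi/68\rfloor\ge1$.

\begin{lemma}\label{lem:net}
Let $X,Y,Q$ be disjoint sets of agents with $|X|\ge n/(16J)$, $1\le|Y|\le|X|$,
and $|Q|\le8J|Y|$. There is a symmetric nonnegative gossip matrix satisfying
Assumption~\ref{as:net} in which every edge between distinct agents meets
$X\cup Y$, and no edge joins $X$ to $Q$.
\end{lemma}

\begin{proof}
Let $O$ be the complement of $Y\cup Q$, so that $X\subseteq O$. Give weight
$1/(4n)$ to every pair of distinct agents of $O$ that meets $X$. Give weight
$1/(4|X|)$ to every pair between $X$ and $Y$, and weight $1/(32J|Y|)$ to every
pair between $Y$ and $Q$. All weighted degrees are at most $\frac12$, so the
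Laplacian satisfies $0\preceq\mathcal L\preceq I$. For $v\in\real^n$ with means
$\mu_X$ on $X$ and $\mu_Y$ on $Y$,
\[
v^\tp\mathcal Lv\ge\frac1{64J}\sum_{i\in O}(v_i-\mu_X)^2
+\frac14\sum_{i\in Y}(v_i-\mu_X)^2+\frac1{32J}\sum_{i\in Q}(v_i-\mu_Y)^2.
\]
Since $|Y|(\mu_Y-\mu_X)^2\le\sum_{i\in Y}(v_i-\mu_X)^2$, we also have
\[
\sum_{i\in Q}(v_i-\mu_X)^2\le2\sum_{i\in Q}(v_i-\mu_Y)^2
+16J\sum_{i\in Y}(v_i-\mu_X)^2.
\]
Together these give $\sum_i(v_i-\mu_X)^2\le68J\,v^\tp\mathcal Lv$. Hence
$v^\tp\mathcal Lv\ge\|v\|^2/\chi$ whenever $\1^\tp v=0$, and $W=I-\mathcal L$ has
the required properties.
\end{proof}

Given an integer $\Lambda\ge1$ with $8J2^\Lambda\le n$, let
$\nu:=\lfloor n/(8J2^\Lambda)\rfloor$. Reserve the following disjoint sets of
agents: $J$ \emph{large hubs} of size $2^\Lambda\nu\ge n/(16J)$, and $J$
\emph{small hubs} of size $2^k\nu$ for each $k=0,\dots,\Lambda-1$. Their members
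are called \emph{relays} and number at most $n/4$. The other agents are
\emph{workers}. The value $\Lambda=1$ is always allowed, because $n\ge\chi$.

\textbf{Second strategy: few rounds.} Take $\Lambda=1$, and split the workers
into sets $U_0$ and $U_1$ of size at least $n/4$. Stage $a=1,2,\dots$ consists of
$J$ rounds and the queries before each of them. Each round uses
Lemma~\ref{lem:net} with $Q=\emptyset$, and with a large hub $X$ and a small hub
$Y$ that have not yet been used in this stage.

All queries are blocked. Those of $U_0$ and of relays unused in this stage get
position $(2a-1,0)$, and all others get position $(2a,0)$. Within a stage, agents
of the first kind have heard only from relays that were unused until that round,
so (R1) holds. We fix $A_{2a-1}$ and $A_{2a}$ in advance as the complements of
$U_1$ and $U_0$. The strategy does not win, so $2(R/J+1)>P$. Therefore
\begin{align}\label{eq:second}
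R\ge JP/4=\Omega(\chi\sqrt\kappa L).
\end{align}

\textbf{Third strategy: the trade-off.} Let $B:=\lfloor MP/(128G)\rfloor$. If
$B=0$, then $b=\bigO(1)$ and~\eqref{eq:second} is the claimed bound. So assume
$B\ge1$, in which case $B=\Theta(b)$. By~\eqref{eq:first}, $B\le n/8$ and
$B\le M/2$. Let $\Lambda\ge1$ be the largest integer with $4^{\Lambda-1}\le B$ and
$8J2^\Lambda\le n$. Then
\begin{align}\label{eq:Lambda}
\Lambda2^\Lambda\le2B\qquad\text{and}\qquad4^\Lambda>\min\{B,\,n/\chi\}.
\end{align}
Define
\[
\ell:=\Bigl\lfloor\frac M{2B}\Bigr\rfloor\ge1,\qquad
\ell':=\Bigl\lfloor\frac\ell\Lambda\Bigr\rfloor,\qquad
N_1:=\Bigl\lfloor\frac{n\ell}{8B}\Bigr\rfloor\ge\frac{nM}{64B^2}.
\]

All agents are always in the same phase. A phase consists of \emph{stages}
$a=0,\dots,B-1$, and a stage consists of \emph{periods} $k=0,\dots,\Lambda-1$ of
$J$ rounds each. A stage ends after its last round or immediately after its
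$N_1$-th query, whichever comes first. Let $q_i$ count the queries that agent $i$
has made so far in the current stage. The strategy acts as follows.
\begin{itemize}
\item \emph{Blocking.} Relays are always blocked. A query of worker $i$ is
blocked if $q_i\ge\ell$ or if $i$ was blocked earlier in this phase. Otherwise it
advances.
\item \emph{Gossip matrices.} A round of period $k$ uses Lemma~\ref{lem:net}.
Here $X$ is a large hub not yet used in this period, and $Y$ is a small hub of
size $2^k\nu$ not yet used in this stage. The set $Q$ consists of the workers
with $q_i>\ell'$ and the small hubs already used in this stage.
\item \emph{Positions.} In period $k$ of stage $a$ of phase $p$, the \emph{rank}
of agent $i$ is $(p,\,2a\ell+k\ell'+o_i)$, where
\[
o_i:=\begin{cases}
\min\{q_i,\ell\} & \text{if $i$ is a worker},\\
\ell' & \text{if $i$ is in a large hub already used in this period},\\
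\ell & \text{if $i$ is in a small hub already used in this stage},\\
0 & \text{if $i$ is any other relay}.
\end{cases}
\]
The position of a query is the rank of its agent just before the query.
\end{itemize}

\emph{The gossip matrices exist.} A worker in $Q$ has made more than
$\ell/\Lambda$ queries in this stage. By~\eqref{eq:Lambda}, the number of such
workers is at most
\[
\frac{N_1\Lambda}{\ell}\le\frac{n\Lambda}{8B}\le\frac{n}{4\cdot2^\Lambda}\le4J\nu.
\]
The used small hubs contain at most $2J\cdot2^k\nu$ agents. So $|Q|\le6J|Y|$, and
Lemma~\ref{lem:net} applies.

\emph{The positions are valid.} During stage $a$, the second coordinate of every
rank is at most $2a\ell+(\Lambda-1)\ell'+\ell\le2(a+1)\ell\le M$.

\emph{Rule (R1).} We show that ranks never decrease and that the rank of an agent
is at least the position of every answer in its causal past. An advancing query
raises the rank by one, to the position of its answer. A blocked answer has the
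position of its query.

In a round, the members of $X\cup Y$ start with $o_i=0$, and all other agents
hear only from them. Members of $X$ hear only from agents outside $Q$, who have
$o_i\le\ell'$, and they leave the round with $o_i=\ell'$. Members of $Y$ leave it
with the largest possible value, $o_i=\ell$.

When a new period of a stage begins, the term $k\ell'$ grows by $\ell'$, which
compensates for the reset of the large hubs. When a new stage begins, every rank
is at least as large as all earlier ranks, by the bound in the previous step.

\emph{Rules (R2) and (R3).} Rule (R2) holds by construction. A phase contains at
most $BN_1\le n\ell/8$ queries, and each blocked worker made at least $\ell$ of
them. When the phase ends, we let $A_p$ consist of the relays and the blocked
workers. Then $|A_p|\le n/4+n/8$.

\textbf{Bound.} The third strategy does not win, so on some schedule it completes
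$BP$ stages. Each completed stage contains $N_1$ queries or $J\Lambda$ rounds.
Therefore
\[
BP\le\frac{nG}{N_1}+\frac R{J\Lambda}\le\frac{64B^2G}M+\frac R{J\Lambda}
\le\frac{BP}2+\frac R{J\Lambda}.
\]
With~\eqref{eq:Lambda}, this gives
\[
R\ge\tfrac12J\Lambda BP
=\Omega\Bigl(\chi\sqrt\kappa\,L\;b\,\ln\bigl(1+\min\{b,n/\chi\}\bigr)\Bigr).
\]
Together with~\eqref{eq:second}, this is the lower bound in~\eqref{eq:main}.

For $\sigma=0$, use the second and third strategies with $W=\frac1n\1\1^\tp$, no
relays, and $J=\Lambda=1$. Every round now ends a stage, so no round can violate
(R1). The same counts give $R\ge P/4$ and $R\ge BP/2$, that is,
$R=\Omega(\sqrt\kappa\,L\,(1+b))$.\hfill$\square$

\end{document}
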